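\documentclass[10pt, a4paper, notitlepage]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[small]{titlesec}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Contraction and coverage without logarithmic factors using
Dirichlet truncated series priors with Gaussian coefficients and inverse gamma scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Waaij and van Zanten proved that randomly truncated Gaussian series with an inverse
gamma scale adapt to every Sobolev smoothness, up to a logarithmic factor. We show that
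their prior cannot avoid this factor, and that it disappears when the truncation indicator
is replaced by the survival function of a Dirichlet process. For the new prior we prove
model-free mass and entropy bounds at the oracle rate of every $f_0\in L^2[0,1]$, and a
reverse mass bound for functions with a polished tail. These yield contraction at the
oracle rate, and credible balls that cover after enlargement by a constant. We apply them
to density estimation and, almost surely and uniformly in time, to drift estimation for
recurrent diffusions that need not be ergodic.
\end{abstract}

\section{Introduction}

A prior on an unknown function $f$ is often built from an orthonormal basis $(\psi_j)$ by
drawing a number of terms, a scale and independent Gaussian coefficients. \citet{WZ} studied
the prior
\begin{equation}\label{eq: old}
f=s\sum_{j\ge1}1_{\{j\le J\}}\,j^{-1/2-\alpha}Z_j\psi_j,
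\end{equation}
with $J$ geometric or Poisson, $s^2$ inverse gamma and $Z_j$ standard normal. Their main
theorem verifies the prior mass, remaining mass and entropy conditions of general contraction
theory at the rate $(n/\log n)^{-\beta/(1+2\beta)}$, for a truth $f_0$ of any Sobolev
smoothness $\beta>0$. For geometric $J$ and $\beta\le\alpha+1/2$ they remove the logarithm.
The theorem concerns only the prior, so it can be used in different statistical models.

Sharper rates are known for other priors. The closest model-free result is that of
\citet{GZ}, whose block prior attains $n^{-\beta/(1+2\beta)}$ over Sobolev balls. In density
estimation it is conditioned on a known bound for the coefficients; \citet{XJX} dispense with
such conditioning in regression. Exact rates for smoothness classes are also given by
\citet{HRS} and, with priors that depend on $n$, by \citet{YK} and \citet{NP}. The heavy-tailed
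priors of \citet{AC} and \citet{ACE} adapt up to logarithms. A more demanding benchmark is
the oracle rate, the best trade-off between dimension and bias for the individual $f_0$.
In the Gaussian sequence model it is reached by \citet{BB}, \citet{JSS} and \citet{Bel}, using
priors that depend on the noise level or the data. The oracle inequalities of \citet{Han} hold in
general models, but rest on an absolute prior mass condition. As for uncertainty
quantification, \citet{SVZ} showed in the sequence model that credible balls enlarged by a
constant cover functions with a polished tail. In general models, \citet{RS} obtained coverage
for randomly truncated priors after enlargement by a factor of order $\sqrt{\log n}$.

In this paper we obtain both the oracle rate and coverage with constant enlargement from a
model-free theorem. We change one ingredient of \eqref{eq: old}. The indicator there is the
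mass that the random measure $\delta_J$ gives to $\{j,j+1,\ldots\}$. We replace $\delta_J$ by
a Dirichlet process centred at the law of $J$. The theorem of \citet{WZ} then improves
in three ways.
\begin{itemize}
\item Its conclusions hold without the logarithm for every $\beta>0$.
\item In relative form they hold for every $f_0\in L^2[0,1]$ and every $n$, at the oracle
rate, with constants that depend on neither. This includes the rates $\sqrt{\log n/n}$ for
analytic functions and $n^{-1/2}$ for finite series.
\item They are complemented by a bound in the opposite direction, which keeps the posterior
from being too concentrated.
\end{itemize}
To our knowledge, no published result gives this combination of contraction and coverage for
densities or for diffusions. Since the prior does not involve $n$, we can also treat null
recurrent diffusions, where the information is random and grows at an unknown speed. Some
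change of prior is necessary: we prove that the rate of \citet{WZ} is sharp for \eqref{eq: old}
when $\beta>\alpha+1/2$.

Several ingredients are borrowed. Variances that decrease through products of random factors
or stick-breaking are used in factor models by \citet{BD} and \citet{LDD}, and Dirichlet
distributed scales by \citet{BPPD}. Conditions on ratios of prior masses go back to
\citet{GGV}; see \citet{MVZ} for diffusions. We study these ratios through an exponentially
tilted prior, as in the localization technique of \citet{Cat}. The new step consists of two
exponential moment bounds under the tilted prior, Lemmas \ref{lem: dim} and \ref{lem: bias}.

The reason that they hold is roughly as follows. Under \eqref{eq: old}, an extra term enters
with a variance that may be far above the noise level $1/n$, and it then costs a power of $n$ in
marginal likelihood. Under the new prior, the ratio of consecutive weights has a beta
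distribution with a very small first parameter, which is nearly uniform on a logarithmic scale.
Extra terms can therefore enter right at the noise level, whatever that level is.

Section \ref{sec: prior} defines the prior and Section \ref{sec: main} states the main results.
Section \ref{sec: app} turns them into statements about posteriors. The proofs occupy
Sections \ref{sec: proof1}--\ref{sec: proof4}.

\section{Prior model}\label{sec: prior}

Let $(\psi_j)$ be an orthonormal basis of $L^2[0,1]$, or of an infinite-dimensional closed
subspace, which then takes the place of $L^2[0,1]$. Let $P_J$ be the projection onto the span
$V_J$ of $\psi_1,\ldots,\psi_J$. For the true function $f_0=\sum\theta_j\psi_j$ we write
\[
\Delta_J=\sum_{j>J}\theta_j^2,\qquad B(r)=\{f:\|f-f_0\|_2\le r\}.
\]
We say that $f_0\in H^\beta$ if $\sum j^{2\beta}\theta_j^2<\infty$. We say that $f_0$ has a
\emph{polished tail}, with integer parameter $R\ge2$, if
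\begin{equation}\label{eq: pt}
\Delta_{Rk}\le\Delta_k/2\qquad\text{for all }k\ge R.
\end{equation}
Up to the parametrization this is the condition of \citet{SVZ}.

Fix $\alpha,\tau,\kappa_1,\kappa_2>0$ and a strictly positive probability mass function $p$ on
$\NN=\{1,2,\ldots\}$. The prior $\Pi$ is given by
\begin{align}
\label{eq: p1} G&\sim\text{Dirichlet process with base measure }\tau p,\\
\label{eq: p2} s^2&\sim g,\qquad g(x)\propto x^{-\kappa_1-1}e^{-\kappa_2/x},\\
\label{eq: p3} f&=s\sum_{j\ge1}\bar G_j^{1/2}\,j^{-1/2-\alpha}Z_j\psi_j,
\qquad \bar G_j=G\{j,j+1,\ldots\},
\end{align}
where $G$, $s$ and the standard normal $Z_j$ are independent. Here \eqref{eq: p1} means that the
masses of the cells of a finite partition of $\NN$ are Dirichlet distributed, with their
$\tau p$-measures as parameters \citep{Fer}. For every $\tau$ we have
$\EE\bar G_j=\sum_{i\ge j}p(i)$, and as $\tau\downarrow0$ the measure $G$ converges in law to
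$\delta_J$ with $J\sim p$. So \eqref{eq: old} is the boundary case $\tau=0$. Given $G$, the prior
still has the normal-inverse gamma form.

Some statements use one or both of the following conditions, for constants $C,C'>0$:
\begin{align}
\label{eq: pl} p(j)&\gtrsim e^{-Cj},\\
\label{eq: pu} \textstyle\sum_{i>j}p(i)&\lesssim e^{-C'j}.
\end{align}
A geometric distribution satisfies both.

\section{Main results}\label{sec: main}

For $t>0$ define
\[
\rho(t)=\min_{J\in\NN}\Big\{J+\log\frac1{p(J)}+t\Delta_J\Big\}.
\]
This function is nondecreasing and at least $1$. Under \eqref{eq: pl}, $\rho(n)/n$ is within a
constant factor of the squared oracle rate $\min_J(J/n+\Delta_J)$. Throughout, $n\ge1$ may be any
real number, and $N(\eps,\FF,\|\cdot\|_2)$ is the $\eps$-covering number of $\FF$.

\begin{thm}\label{thm: main}
Let $\Pi$ be given by \eqref{eq: p1}--\eqref{eq: p3}. There is a constant $c\ge1$, depending only
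on the prior, such that the following holds with
\[
\eps_n=c\sqrt{\rho(n)/n},\qquad \pi_n=\Pi(B(\eps_n)).
\]
\begin{itemize}
\item[(i)] For all $\xi\in(0,1)$ and $\delta>0$ there exist $C\ge1$ and $\eta\in(0,\delta]$ such
that for every $f_0\in L^2[0,1]$, $n\ge1$ and $r\ge C\eps_n$ there is a Borel set $\FF$ with
\begin{align}
\label{eq: pm}\Pi(B(r))&\le e^{\delta nr^2}\pi_n,\\
\label{eq: rm}\Pi(B(r)\setminus\FF)&\le e^{-\eta nr^2}\pi_n,\\
\label{eq: en}\log N(\xi r,B(r)\cap\FF,\|\cdot\|_2)&\le\delta nr^2.
\end{align}
\item[(ii)] Assume \eqref{eq: pl}. For all $K\ge1$ and $R\ge2$ there exists $\zeta>0$ such that for
every $f_0$ satisfying \eqref{eq: pt} and every $n\ge1$,
\begin{equation}\label{eq: ac}
\sup_{f'\in B(K\eps_n)}\Pi(f:\|f-f'\|_2\le\zeta\eps_n)\le e^{-Kn\eps_n^2}\pi_n.
\end{equation}
\end{itemize}
\end{thm}

The proof is in Section \ref{sec: proof1}. No upper bound on the tail of $p$ is needed, and no
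bound on $\|f_0\|_2$. Under \eqref{eq: pl} we get
\[
\eps_n\lesssim
\begin{cases}
n^{-\beta/(1+2\beta)}&\text{if } f_0\in H^\beta,\\
n^{-1/2}(\log n)^{1/(2\nu)}&\text{if }\Delta_J\lesssim e^{-aJ^\nu}\text{ for some }a,\nu>0,\\
\sqrt{J/n}&\text{if }f_0\in V_J.
\end{cases}
\]
For Poisson $p$ and $f_0\in H^\beta$ we recover the rate $(n/\log n)^{-\beta/(1+2\beta)}$.

In this generality the masses have to be measured relative to $\pi_n$. For a finite series
$f_0$, the absolute bound $\pi_n\ge e^{-n\eps_n^2}$ for all $n$ would force an atom at $f_0$. For
Sobolev functions the absolute form is available too. The next theorem has the conclusions of
Theorem 3.1 of \citet{WZ} without the logarithm, or those of their Theorem 3.2 without the
restriction $\beta\le\alpha+1/2$. It covers their class of scale densities, subject to a
logarithmic moment.

\begin{thm}\label{thm: abs}
Assume \eqref{eq: pl} and \eqref{eq: pu}. In \eqref{eq: p2}, let $g$ be any positive continuous
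density with $g(x)\gtrsim e^{-C''/x}$ near $0$ and $g(x)\gtrsim x^q$ near $\infty$, for some $C''>0$
and $q<-1$, and with $\EE\log_+s<\infty$. Let $f_0\in H^\beta$, $\beta>0$. There is a $\bar c>0$ such
that, with $\bar\eps_n=\bar c\,n^{-\beta/(1+2\beta)}$, for each $K>1$ there are sets $\FF_n$ satisfying
\begin{align*}
\Pi(B(\bar\eps_n))&\ge e^{-n\bar\eps_n^2},\\
\Pi(f\notin\FF_n)&\le e^{-Kn\bar\eps_n^2},\\
\sup_{\eps>\bar\eps_n}\log N(\xi\eps,\FF_n\cap B(\eps),\|\cdot\|_2)&\lesssim n\bar\eps_n^2
\end{align*}
for each $\xi\in(0,1)$ and all large $n$.
\end{thm}

This is proved in Section \ref{sec: proof2}. Both theorems fail at $\tau=0$. To see this, consider
the white noise model
\begin{equation}\label{eq: wn}
dX^{(n)}_t=f_0(t)\,dt+n^{-1/2}\,dW_t,\qquad t\in[0,1].
\end{equation}

\begin{thm}\label{thm: lower}
\begin{itemize}
\item[(i)] Let $\Pi^\circ$ be the prior \eqref{eq: old}, with $J\sim p$ and an arbitrary law for
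$s>0$. Suppose that $\beta>\alpha+1/2$, or that $p$ is Poisson and $\beta>0$. For every positive
sequence $\omega_n\to0$ there is an $f_0\in H^\beta$ with
\[
\liminf_{n\to\infty}\EE_{f_0}\Pi^\circ\big(\|f-f_0\|_2\le\omega_n(n/\log n)^{-\beta/(1+2\beta)}
\given X^{(n)}\big)=0.
\]
\item[(ii)] Let $\Pi'$ be any fixed prior with $\Pi'(V_J)>0$ for some $J$. There are
$n_i\to\infty$ and a bounded sequence $f^{(i)}$ in $V_{J+1}$ such that
\[
\EE_{f^{(i)}}\Pi'\Big(\|f-f^{(i)}\|_2^2\le\frac{\log\log n_i}{9n_i}\,\Big|\,X^{(n_i)}\Big)\to0.
\]
\end{itemize}
\end{thm}

The proof is in Section \ref{sec: proof3}. For truncated priors without a random scale, a
logarithmic loss was shown by \citet{AGR}. Part (i) says that no choice of scale prior prevents
it. Part (ii) says that no fixed prior with a hard truncation attains the oracle rate uniformly
in $f_0$.

\section{Specific statistical settings}\label{sec: app}

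\subsection{Likelihoods of exponential form}

Our examples share the following structure. Data $X^{(T)}$ accumulate in discrete or continuous
time under a true law $\PP_0$. The likelihood ratio of $f_0+h$ to $f_0$ is
\[
\Lambda_T(h)=\exp\big(M_T(h)-Q_T(h)\big),
\]
for $h$ in a linear space that contains $f-f_0$ for $\Pi$-almost all $f$. These quantities are
jointly measurable, and $M$ is linear in $h$ (almost surely, for each fixed linear combination).
Each $\Lambda(h)$ is a right-continuous $\PP_0$-supermartingale starting at $1$.

Fix $0<c_1\le c_2$ and a symmetric convex Borel subset $\HH$ of that space, and put
$\DD=f_0+\HH$. The times at which the information is of order $n$ form the random set
\[
\TT_n=\big\{T:\ c_1n\|h\|_2^2\le Q_T(h)\le c_2n\|h\|_2^2\ \text{ for all }h\in2\HH\big\}.
\]
Our coverage statement concerns all credible balls at once, whatever their centre $\hat f$ and
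radius $\hat r$:
\begin{equation}\label{eq: cov}
\Pi\big(\|f-\hat f\|_2\le\hat r\given X^{(T)}\big)\ge1/2
\quad\Longrightarrow\quad\|f_0-\hat f\|_2\le L\hat r .
\end{equation}

\begin{thm}\label{thm: gen}
Let $\Pi$ and $\eps_n$ be as in Theorem \ref{thm: main}, and suppose that
$\Pi(\DD\cap B(\eps_n))\ge\pi_n/2$.
\begin{itemize}
\item[(i)] There are $C,c'>0$, depending only on the prior, $c_1$ and $c_2$, with the following
property. For every $r_0\ge C\eps_n$, on an event of probability at least $1-Ce^{-c'nr_0^2}$,
\[
\Pi(\DD\setminus B(r)\given X^{(T)})\le Ce^{-c'nr^2}\qquad\text{for all }r\ge r_0\text{ and }T\in\TT_n.
\]
\item[(ii)] Assume \eqref{eq: pl} and \eqref{eq: pt}. For every $x>0$ there is an $L$, depending
only on $x$, $R$, $c_1$, $c_2$ and the prior, such that on an event of probability at least
$1-e^{-xn\eps_n^2}$, \eqref{eq: cov} holds at all $T\in\TT_n$ with $\Pi(\DD^c\given X^{(T)})\le1/6$.
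\end{itemize}
\end{thm}

By (i) the smallest credible ball of a given level has radius of order at most $\eps_n$, once
$\DD^c$ is negligible. By (ii) a constant multiple of it contains the truth. The theorems of this
section are proved in Section \ref{sec: proof4}.

The simplest example is \eqref{eq: wn}, with a single observation time, $M(h)=\sqrt n\int h\,dW$,
$Q(h)=n\|h\|_2^2/2$ and $\HH=L^2[0,1]$. There Theorem \ref{thm: gen} applies for every $n\ge1$.

\subsection{Estimating the drift of a recurrent diffusion}

Let $X^{(T)}=(X_t:t\le T)$, where
\[
dX_t=b_0(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0.
\]
Here $\sigma$ is known, continuous and positive, and $b_0$ is measurable and locally bounded. We
assume only that $X$ is recurrent. The parameter is $f_0=b_0|_{[0,1]}$. As in \citet{WZ}, the drift
outside $[0,1]$ factors out of the Girsanov likelihood and does not enter the posterior. Let
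$n_T=\int_0^T1_{[0,1]}(X_t)\,dt$ be the time spent in $[0,1]$.

\begin{thm}\label{thm: diff}
There is a nonrandom $C$ such that almost surely, for all large $T$,
\[
\int\|f-f_0\|_2^2\,d\Pi(f\given X^{(T)})\le C\,\frac{\rho(n_T)+\log\log n_T}{n_T}.
\]
If \eqref{eq: pl} and \eqref{eq: pt} hold and $\rho(n)\gtrsim\log\log n$, there is a nonrandom $L$
such that almost surely \eqref{eq: cov} holds for all large $T$.
\end{thm}

Under \eqref{eq: pl}, a drift in $H^\beta$ is thus recovered almost surely at the rate
$n_T^{-\beta/(1+2\beta)}$. If $X$ is ergodic, then $n_T/T$ has a positive constant limit, and the
proof shows that for suitable $c_1,c_2$ we eventually have $T\in\TT_n$ with $n=T$. In that case
Theorem \ref{thm: gen} gives contraction in probability at the rate $\eps_T$, and asymptotic
coverage at least $1-e^{-x}$, with no term or condition involving $\log\log$.

\subsection{Estimating a density}

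Let $X^{(n)}$ be a sample of size $n$ from the density $e^{f_0}/\int_0^1e^{f_0}$ on $[0,1]$. Let
$(\psi_j)$ be a uniformly bounded orthonormal basis of the functions with integral zero, such as the
nonconstant trigonometric functions. We use $\Pi$ as it stands, without conditioning on a bounded set.

\begin{thm}\label{thm: dens}
Assume \eqref{eq: pl}, \eqref{eq: pu}, $\alpha>1/2$, and $f_0\in H^\beta$ for some $\beta>1/2$. Then
$\Pi(\|f-f_0\|_2>K_n\eps_n\given X^{(n)})\to0$ in probability for every $K_n\to\infty$. If
\eqref{eq: pt} holds as well, then for every $x>0$ there is an $L$ such that \eqref{eq: cov} has
probability at least $1-e^{-x}-o(1)$. This $L$ depends on $f_0$ only through $R$ and an upper bound
for $\sum|\theta_j|$.
\end{thm}

Here $\eps_n$ is still the oracle rate of $f_0$. The condition $\beta>1/2$ only serves to control
the supremum norm.

\section{Proof of Theorem \ref{thm: main}}\label{sec: proof1}

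Constants $C_0,C_1,\ldots$ in this section depend only on the prior. Put $\gamma=1+2\alpha$ and
$w_j=s^2\bar G_j$. For $t>0$ let
\[
\Phi(t)=\int e^{-t\|f-f_0\|_2^2/2}\,d\Pi(f).
\]
Let $\Pi_t$ be the law of $(w,f)$ with density $e^{-t\|f-f_0\|_2^2/2}/\Phi(t)$ relative to the prior,
and let $\EE_t$ be its expectation. The symbols $\PP$ and $\EE$ refer to the prior. Write
\[
u_j=tw_jj^{-\gamma},\qquad x_j=t\theta_j^2,\qquad
\ell_j(u)=(1+u)^{-1/2}\exp\Big(-\frac{x_j}{2(1+u)}\Big).
\]
Gaussian integration shows that under $\Pi_t$ the sequence $w$ has density $\ell(w)/\Phi(t)$ relative
to its prior, where $\ell(w)=\prod_j\ell_j(u_j)\le1$. Given $w$, the coefficients of $f$ are
independent under $\Pi_t$, with
\begin{equation}\label{eq: cond}
f_j\given w\sim N\Big(\frac{u_j}{1+u_j}\theta_j,\ \frac1t\,\frac{u_j}{1+u_j}\Big).
\end{equation}
Since $w$ is nonincreasing, for every $k$,
\begin{equation}\label{eq: mono}
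u_j\le(k/j)^\gamma u_k\quad(j\ge k),\qquad\sum_{j\ge k}u_j\le\Big(1+\frac k{2\alpha}\Big)u_k.
\end{equation}
The effective dimension and the scaled squared bias of \eqref{eq: cond} are
\[
D=\#\{j:u_j>1\},\qquad S=\sum_j\frac{x_j}{(1+u_j)^2}.
\]
Note that $u_j>1$ if and only if $j\le D$.

\subsection{Prior mass}

\begin{thm}\label{thm: tilt}
There is a $C_0\ge1$ such that for all $f_0\in L^2[0,1]$ and $t>0$,
\[
t\,\EE_t\|f-f_0\|_2^2\le C_0\big(\rho(t)+\log(1+1/t)\big).
\]
\end{thm}

\begin{proof}
By \eqref{eq: cond}, and \eqref{eq: mono} with $k=D+1$,
\[
t\,\EE_t\big(\|f-f_0\|_2^2\given w\big)=\sum_j\frac{u_j}{1+u_j}+S\le\Big(1+\frac1{2\alpha}\Big)(D+1)+S.
\]
Now apply Jensen's inequality and Lemmas \ref{lem: dim} and \ref{lem: bias} below.
\end{proof}

For both lemmas, fix $J_0$ with $\tau\sum_{j\ge J_0}p(j)\le1/4$. Let $J$ be the larger of $J_0$ and a
minimizer in the definition of $\rho(t)$. With $a=\tau p(J)$ and $b=\tau\sum_{j>J}p(j)$ we then have
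\begin{equation}\label{eq: J}
a+b\le1/4,\qquad J+\log(1/a)+t\Delta_J\le C_1\rho(t).
\end{equation}

\begin{lem}\label{lem: dim}
For all $f_0$ and $t>0$ we have $\EE_t2^{D/2}\le e^{C_2\rho(t)}$.
\end{lem}

\begin{proof}
Let $\mathcal A$ be the $\sigma$-field generated by $w_1,\ldots,w_J$. Under the prior,
$U=\bar G_{J+1}/\bar G_J$ is independent of $\mathcal A$ and has the $\mathrm{Beta}(b,a)$ distribution.
We claim that
\begin{equation}\label{eq: beta}
a\,y^b\le\PP(U\le y)\le y^b,\qquad0<y\le1.
\end{equation}
The density of $U$ relative to $\mathrm{Beta}(b,1)$ is
\[
y\mapsto\frac a{a+b}\,\frac{\Gamma(1+a+b)}{\Gamma(1+a)\Gamma(1+b)}\,(1-y)^{a-1}.
\]
It is increasing, which gives the upper bound. It is at least $a$, because $\Gamma$ is log-convex and
$\Gamma(1)=1$, which gives the lower bound.

Write $u_{J+1}=\lambda U$, where $\lambda=tw_J(J+1)^{-\gamma}$ is $\mathcal A$-measurable. The upper
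bound in \eqref{eq: beta} is trivially true for $y>1$. Hence, for fixed $\lambda>1$,
\[
\EE(1+\lambda U)^{-1/2}\le\int_0^1\PP\big(U\le\lambda^{-1}z^{-2}\big)\,dz
\le\frac{\lambda^{-b}}{1-2b}\le\frac2a\,\PP(\lambda U\le1).
\]
For $\lambda\le1$ the inequality between the outer terms is obvious.

Let $Y=\prod_{j>J}\ell_j(u_j)$. Each factor with $J+2\le j\le D$ is at most $2^{-1/2}$, so
\[
2^{D/2}Y\le2^{(J+1)/2}(1+u_{J+1})^{-1/2}.
\]
On the other hand $\ell_j(u_j)\ge e^{-(u_j+x_j)/2}$. By \eqref{eq: mono} this gives
$Y\ge e^{-C_3J-t\Delta_J/2}$ on the event $\{u_{J+1}\le1\}$. Combining these bounds,
\[
\EE(2^{D/2}Y\given\mathcal A)\le2^{(J+1)/2}\,\frac2a\,e^{C_3J+t\Delta_J/2}\,\EE(Y\given\mathcal A).
\]
Multiply by the $\mathcal A$-measurable variable $\prod_{j\le J}\ell_j(u_j)$, take expectations, divide by
$\Phi(t)$ and use \eqref{eq: J}.
\end{proof}

\begin{lem}\label{lem: bias}
For all $f_0$ and $t>0$ we have $\EE_te^{S/4}\le e^{C_4\rho(t)}(1+1/t)^{\kappa_1+\tau}$.
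\end{lem}

\begin{proof}
Put $y_j=s^2G\{j\}$, so that $w_j=\sum_{i\ge j}y_i$. We increase $y_J$, and compare the loss in prior
density with the gain in $\ell$.

Let $z=\sum_{j\ne J}y_j$ and $q=\kappa_1+\tau$. The variables $s$, $G\{J\}\sim\mathrm{Beta}(a,\tau-a)$ and
$(y_j/z)_{j\ne J}$ are independent. Changing variables from $(s^2,G\{J\})$ to $(y_J,z)$, we find that
given $(y_j)_{j\ne J}$, the density of $y_J$ is proportional to
\[
y^{a-1}\chi(y+z),\qquad\text{where }\chi(x)=x^{-q}e^{-\kappa_2/x}.
\]
With $x_*=\kappa_2/q$ we have $(\log\chi)'(x)=-q/x+\kappa_2/x^2\ge-q/(x+x_*)$. Therefore
\begin{equation}\label{eq: chi}
\chi(x)\le(1+v/x_*)^q\chi(x+v),\qquad x,v>0.
\end{equation}
Let $h=J^\gamma/t$ and let $H$ be uniform on $[h,2h]$, independent of $w$. For $y>h$,
\[
\frac1h\int_{(y-2h)_+}^{y-h}v^{a-1}\,dv\le\frac4a\,y^{a-1}.
\]
Indeed, for $y\ge4h$ the integrand is at most $2y^{a-1}$, and for $y<4h$ the integral is at most
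$y^a/a$. Together with \eqref{eq: chi}, this shows that the conditional density of $y_J+H$ is at most
$(4/a)(1+2h/x_*)^q$ times that of $y_J$. So for $w_j'=w_j+H1_{\{j\le J\}}$,
\begin{equation}\label{eq: shift}
\EE\,\ell(w')\le\frac4a\Big(1+\frac{2J^\gamma}{x_*t}\Big)^q\,\Phi(t).
\end{equation}
For $j\le J$, the numbers $u_j'=tw_j'j^{-\gamma}$ satisfy $1\le u_j'-u_j\le2(J/j)^\gamma$. Hence
\[
\frac{1+u_j'}{1+u_j}\le3(J/j)^\gamma,\qquad\frac1{1+u_j}-\frac1{1+u_j'}\ge\frac1{2(1+u_j)^2}.
\]
Since $J^J/J!\le e^J$, and the terms of $S$ with $j>J$ sum to at most $t\Delta_J$, it follows that
\[
\ell(w')\ge\ell(w)\,(3e^\gamma)^{-J/2}\,e^{(S-t\Delta_J)/4}.
\]
Insert this in \eqref{eq: shift} and use \eqref{eq: J}.
\end{proof}

We now set $c^2=4C_0$. For $n\ge1$, Theorem \ref{thm: tilt} and Markov's inequality give
$\Pi_n(B(\eps_n))\ge1/2$, and so
\begin{equation}\label{eq: pin}
\pi_n\ge\Phi(n)/2.
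\end{equation}
Moreover $(\log\Phi)'(t)=-\frac12\EE_t\|f-f_0\|_2^2$. Integrating the bound of
Theorem \ref{thm: tilt}, we obtain for $\eta\in(0,1)$
\begin{align}
\label{eq: ratio}\log\frac{\Phi(\eta n)}{\Phi(n)}&\le C_0\big(\rho(n)+\log(1+1/\eta)\big)\log(1/\eta),\\
\label{eq: int}\log\frac{\Phi(1)}{\Phi(n)}&\le C_0\int_1^n\frac{\rho(t)}t\,dt.
\end{align}

\subsection{Sieves, remaining mass and entropy}

We prove part (i). As $\gamma>1$, we can choose $A\in\NN$ with
$\xi^2A^\gamma/64-10A/(4\alpha)\ge3$. Next choose $0<\eta<1\wedge\delta$ with
$10A\eta\log(5/\xi)\le\delta$. The constant $C$ is chosen last. For $r\ge C\eps_n$ put
\[
t=\eta n,\qquad z=tr^2,\qquad k=\lceil9z\rceil,\qquad m=Ak,\qquad
\FF=\{f:\|f-P_mf\|_2\le\xi r/2\}.
\]
Since $z\ge\eta C^2\rho(n)$, we can make $z/\rho(n)$ exceed any given constant by increasing $C$. In
particular we may assume that $z\ge\rho(n)\ge1$, so that $k\le10z$.

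By \eqref{eq: pin} and \eqref{eq: ratio}, for $C$ large and every Borel set $E$,
\begin{equation}\label{eq: transfer}
\Pi(B(r)\cap E)\le e^{z/2}\Phi(t)\Pi_t(E)\le e^z\pi_n\Pi_t(E).
\end{equation}
Taking $E=L^2[0,1]$ gives \eqref{eq: pm}.

For \eqref{eq: rm} it suffices to show that $\Pi_t(\FF^c)\le e^{-2z}$. Lemma \ref{lem: dim} gives,
for $C$ large,
\[
\Pi_t(D\ge k)\le e^{C_2\rho(n)}2^{-9z/2}\le\tfrac12e^{-2z}.
\]
Now fix $w$ with $D<k$. A minimizer in the definition of $\rho(n)$ is at most $\rho(n)\le m$. Hence
$\Delta_m\le\rho(n)/n\le(\xi r/4)^2$ for $C$ large, and by \eqref{eq: cond} the conditional mean of
$f-P_mf$ has norm at most $\xi r/4$. Let $\tilde f$ be its centred part. By \eqref{eq: mono}, the
variances of the coefficients of $\tilde f$ are at most $\bar v=A^{-\gamma}/t$, and their sum is at
most $\bar vm/(2\alpha)$. Since $-\frac12\log(1-2x)\le2x$ on $[0,1/4]$, the conditional expectation of
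$\exp(\|\tilde f\|_2^2/(4\bar v))$ is at most $e^{m/(4\alpha)}$. Thus
\[
\Pi_t\big(\|\tilde f\|_2>\xi r/4\given w\big)\le\exp\Big(\frac{10Az}{4\alpha}-\frac{\xi^2A^\gamma z}{64}\Big)
\le e^{-3z}\le\tfrac12e^{-2z}.
\]
This proves \eqref{eq: rm}.

Finally, $P_mB(r)$ is a ball of radius $r$ in $V_m$, which can be covered by $(5/\xi)^m$ balls of radius
$\xi r/2$. The balls of radius $\xi r$ with the same centres cover $B(r)\cap\FF$. As
$m\le10A\eta nr^2$, the choice of $\eta$ gives \eqref{eq: en}.

\subsection{Mass of smaller balls}

We prove part (ii). Take $t=n$, write $\rho=\rho(n)$, and let $E=\{f:\|f-f'\|_2\le\zeta\eps_n\}$ with
$\zeta\le1$. Then $E\subset B((K+1)\eps_n)$, so \eqref{eq: pin} gives
$\Pi(E)\le2e^{(K+1)^2c^2\rho/2}\pi_n\Pi_n(E)$. It is therefore enough to find, for any given $K'>0$, a
$\zeta$ such that
\begin{equation}\label{eq: goal}
\Pi_n(E)\le e^{-K'\rho}.
\end{equation}
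If $D\le k$, then $S\ge n\Delta_k/4$. So by Lemma \ref{lem: bias},
\begin{equation}\label{eq: low}
\Pi_n(D\le k)\le e^{C_5\rho-n\Delta_k/16},\qquad k=0,1,2,\ldots
\end{equation}
By \eqref{eq: pl} we have $j+\log(1/p(j))\le C_6j$ for all $j$. Fix $i\in\NN$ with
$2^{i-5}\ge C_5+K'+1$, and let $k=\lfloor\rho/(2C_6R^i)\rfloor$.

Suppose first that $k\ge R$. The definition of $\rho$ gives $n\Delta_{R^ik}\ge\rho-C_6R^ik\ge\rho/2$.
Then $n\Delta_k\ge2^{i-1}\rho$ by \eqref{eq: pt}, and \eqref{eq: low} yields
$\Pi_n(D\le k)\le\frac12e^{-K'\rho}$. If $D>k$, the first $k$ variances in \eqref{eq: cond} are at least
$1/(2n)$, so $(f_1,\ldots,f_k)$ has conditional density at most $(n/\pi)^{k/2}$. A $k$-dimensional ball
of radius $y$ has volume at most $(2\pi ey^2/k)^{k/2}$. Hence
\[
\Pi_n(E,\ D>k)\le(2e\zeta^2c^2\rho/k)^{k/2}.
\]
Since $k\ge\rho/(4C_6R^i)$, this is at most $\frac12e^{-K'\rho}$ for $\zeta$ small, uniformly in $f_0$
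and $n$.

Suppose next that $k<R$. Then $\rho\le2C_6R^{i+1}$, so we only need $\Pi_n(E)\to0$ uniformly as
$\zeta\to0$. Let $\Phi^0$ be the function $\Phi$ for $f_0=0$. The formula for $\ell$ and
\eqref{eq: int} give, for some $C_7\ge1$,
\[
\Phi(n)\ge e^{-n\Delta_0/2}\Phi^0(n)\gtrsim e^{-n\Delta_0/2}n^{-C_7}.
\]
Since $u_1=ns^2$ and $\PP(s^2\le y)\lesssim y^{C_7}$, it follows that
$\Pi_n(u_1\le\zeta)\lesssim\zeta e^{n\Delta_0/2}$. By \eqref{eq: low} with $k=0$, the same probability
is at most $e^{C_5\rho-n\Delta_0/16}$. The geometric mean of these bounds with weights $1/9$ and $8/9$
gives $\Pi_n(u_1\le\zeta)\lesssim e^{C_5\rho}\zeta^{1/9}$. On $\{u_1>\zeta\}$ the conditional variance of
$f_1$ is at least $\zeta/(2n)$, so $\Pi_n(E,\ u_1>\zeta)\le2c\sqrt{\zeta\rho}$. This proves
\eqref{eq: goal}. \qed

\section{Proof of Theorem \ref{thm: abs}}\label{sec: proof2}

The density $g$ is at least a constant times the inverse gamma density with $\kappa_1=-q-1$ and
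$\kappa_2=2C''$. For the prior mass bound we may therefore assume that $g$ is inverse gamma. By
\eqref{eq: pl}, $\rho(t)\lesssim t^{1/(1+2\beta)}$ for $t\ge1$. Hence
$\eps_n\lesssim n^{-\beta/(1+2\beta)}$, while \eqref{eq: pin} and \eqref{eq: int} give
$-\log\pi_n\lesssim n^{1/(1+2\beta)}$. The first assertion follows for $\bar c$ large.

The variable $\bar G_{m+1}$ is $\mathrm{Beta}(b,\tau-b)$ with $b=\tau\sum_{j>m}p(j)$. Once $b\le\tau/2$,
its density is at most a constant times $b\,y^{-1}(1-y)^{\tau/2-1}$, so that
$\PP(\bar G_{m+1}>y)\lesssim b(1+\log_+(1/y))$. If $Y\ge0$ is independent of $G$ and
$\EE\log_+Y<\infty$, then \eqref{eq: pu} gives, for large $m$ and $n$,
\begin{equation}\label{eq: tail}
\PP(\bar G_{m+1}Y>n^{-2})\lesssim e^{-C'm}\log n.
\end{equation}
Let $m=\lceil(K+1)n\bar\eps_n^2/C'\rceil$ and $\FF_n=\{f:\|f-P_mf\|_2\le1/n\}$. The second assertion
follows from \eqref{eq: tail} with $Y=s^2\sum j^{-1-2\alpha}Z_j^2$. For large $n$ we have
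$1/n\le\xi\bar\eps_n/2$, and the covering argument for \eqref{eq: en} bounds the entropy by
$m\log(5/\xi)$. \qed

\section{Proof of Theorem \ref{thm: lower}}\label{sec: proof3}

We use the following bound here and in the next section. Write $h=f-f_0$. Since
$1/\Lambda(h)=\Lambda(-h)e^{Q(h)+Q(-h)}$, Jensen's inequality shows that for any prior $\Pi$ and any set
$E$ of positive mass,
\begin{equation}\label{eq: den}
\int\Lambda(h)\,d\Pi(f)\ge\frac{\Pi(E)}{Y_0}\inf_{f\in E}e^{-Q(h)-Q(-h)},
\qquad Y_0=\int\Lambda(-h)\,d\Pi(f\given E).
\end{equation}
The mean of $Y_0$ is at most $1$. In the model \eqref{eq: wn} it follows that for all $r,r',x>0$,
\begin{equation}\label{eq: cast}
\EE_{f_0}\Pi^\circ(B(r)\given X^{(n)})\le e^{-x}+e^{x+nr'^2}\,\frac{\Pi^\circ(B(r))}{\Pi^\circ(B(r'))}.
\end{equation}
Lower bounds of this kind were used by \citet{Cas}.

(i) We may assume that $\omega_n\ge1/\log n$. Put $e_n=(n/\log n)^{-\beta/(1+2\beta)}$ and
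$k_n=\lceil(n/\log n)^{1/(1+2\beta)}\rceil$. Then $e_n\asymp k_n^{-\beta}$ and $ne_n^2\le k_n\log n$. Let
\[
f_0=\psi_1+\sum_{i\ge1}a_i\psi_{k_{n_i}},\qquad a_i=2\omega_{n_i}e_{n_i},
\]
and let $f_{0,i}$ be the sum of the terms preceding $a_i\psi_{k_{n_i}}$. Choose the $n_i$ inductively,
so large that $1<k_{n_1}<k_{n_2}<\cdots$ and
\[
\omega_{n_i}\le2^{-i},\qquad a_{i+1}\le a_i/2,\qquad\Pi^\circ(\|f-f_{0,i}\|_2\le a_i)\ge e^{-k_{n_i}}.
\]
The last requirement can be met because $f_{0,i}$ is a finite series that is fixed before $n_i$ is
chosen, so that the probability is at least a constant times a fixed power of $a_i$. Then
$f_0\in H^\beta$. Writing $n=n_i$ and $k=k_{n_i}$, we also have $\Pi^\circ(B(3a_i))\ge e^{-k}$.

We claim that $\Pi^\circ(B(a_i/2))\le e^{-c'k\log n}$ for some $c'>0$ and all large $i$. On $B(a_i/2)$ we
have $J\ge k$, which settles the Poisson case. We also have $|f_1|\ge1/2$. Given $s^2\le1/(k\log n)$, this
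has probability at most $2e^{-k\log n/8}$. Given $s^2>1/(k\log n)$ and $J\ge k$, the first $k$
coefficients have variance at least $v=k^{-2-2\alpha}/\log n$. Bounding the probability by density times
volume, we find that $B(a_i/2)$ has conditional probability at most
\[
\big(e\cdot e_n^2/(kv)\big)^{k/2}\le\big(Ck^{1+2\alpha-2\beta}\log n\big)^{k/2}.
\]
Since $\beta>\alpha+1/2$, the claim follows. Now apply \eqref{eq: cast} with $r=a_i/2$, $r'=3a_i$ and
$x=k$, noting that $nr'^2=o(k\log n)$.

(ii) Let $r_i=4^{-i}$ and $n_i=\lfloor\frac12r_i^{-2}\log i\rfloor$. The sets
$E_i=\{f:r_i/2\le\|f-P_Jf\|_2\le3r_i/2\}$ are disjoint, so $\Pi'(E_i)\le1/i$ for infinitely many $i$. We
keep only those $i$. Take a bounded set $U\subset V_J$ with $\Pi'(U)>0$. The posterior averages to the
prior when the truth is drawn from the prior. So there is a $g_i\in U$ with
$\EE_{g_i}\Pi'(E_i\given X^{(n_i)})\le1/(i\,\Pi'(U))$. For $f^{(i)}=g_i+r_i\psi_{J+1}$, the
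Cauchy--Schwarz inequality gives
\[
\EE_{f^{(i)}}\Pi'(E_i\given X^{(n_i)})\le e^{n_ir_i^2/2}\big(i\,\Pi'(U)\big)^{-1/2}\lesssim i^{-1/4}.
\]
Finally, $E_i$ contains the ball of radius $r_i/2$ around $f^{(i)}$, and
$r_i^2/4\sim\log\log n_i/(8n_i)$. \qed

\section{Proofs of Theorems \ref{thm: gen}--\ref{thm: dens}}\label{sec: proof4}

\subsection{Proof of Theorem \ref{thm: gen}}

A mixture $Y$ of the processes $\Lambda(h)$ with respect to a finite measure is a nonnegative
supermartingale. By Ville's maximal inequality, it ever exceeds $y$ times its initial value with
probability at most $1/y$. (In continuous time, Fatou's lemma shows that the supremum of $Y$ equals its
supremum over rational times.) Linearity of $M$ may be used under the integral sign, by Fubini's
theorem.

(i) Put $\lambda=c_1/(32c_2)$, $\xi^2=c_1/(64c_2)$ and $\delta=\lambda c_1/64$. Take $C$, $\eta$ and, for
$r\ge C\eps_n$, the set $\FF$ from Theorem \ref{thm: main}(i). Write $y=nr^2$, and increase $C$ so that
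$2c_2n\eps_n^2\le\eta y/4$. Consider the shell $\mathcal S=\DD\cap B(r)\setminus B(r/2)$. By
\eqref{eq: en} we can split $\mathcal S\cap\FF$ into at most $e^{\delta y}$ Borel cells of diameter at
most $2\xi r$. Pick a point $f_0+h_i$ in each cell, and set $\bar h=h_i$ when $f=f_0+h$ lies in cell $i$.
Let $Y_0$ be as in \eqref{eq: den} with $E=\DD\cap B(\eps_n)$, and let
\[
Y_1=\sum_i\Lambda(\lambda h_i),\qquad
Y_2=\int_{\mathcal S\cap\FF}\Lambda(h-\bar h)\,d\Pi,\qquad
Y_3=\int_{\mathcal S\setminus\FF}\Lambda(h)\,d\Pi.
\]
By \eqref{eq: pm}, \eqref{eq: rm} and $\eta\le\delta$, with probability at least $1-4e^{-\eta y/4}$ we
have at all times
\[
Y_0\le e^{\eta y/4},\qquad Y_1\le e^{2\delta y},\qquad Y_2\le e^{2\delta y}\pi_n,\qquad
Y_3\le e^{-3\eta y/4}\pi_n.
\]
On this event, and for $T\in\TT_n$,
\[
M(h_i)=\frac{\log\Lambda(\lambda h_i)+Q(\lambda h_i)}\lambda\le\frac{2\delta y}\lambda+\lambda c_2y
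=\frac{c_1y}{16}.
\]
For $f\in\mathcal S\cap\FF$ we also have $Q(h-\bar h)\le c_1y/16$ and $Q(h)\ge c_1y/4$. Therefore
\[
\Lambda(h)=\Lambda(h-\bar h)\,e^{M(\bar h)+Q(h-\bar h)-Q(h)}\le\Lambda(h-\bar h)\,e^{-c_1y/8}.
\]
As $3\delta\le c_1/8$, we get $\int_{\mathcal S}\Lambda(h)\,d\Pi\le2e^{-3\eta y/4}\pi_n$. By
\eqref{eq: den}, $\int\Lambda(h)\,d\Pi\ge\frac12e^{-\eta y/2}\pi_n$. So
$\Pi(\mathcal S\given X^{(T)})\le4e^{-\eta y/4}$. Summing over $r=2^ir_0$, $i\ge1$, and using
$nr_0^2\ge1$, proves (i).

(ii) Write $\nu=n\eps_n^2\ge1$. By (i) there is a constant $K_0\ge C$ such that, outside an event of
probability $\frac12e^{-x\nu}$, the set $\DD\setminus B(K_0\eps_n)$ has posterior mass at most $1/6$ for
all $T\in\TT_n$. For $K\ge K_0$ take $\zeta$ from Theorem \ref{thm: main}(ii), and let
\[
\mathcal E=\big\{(f,f')\in(\DD\cap B(K_0\eps_n))^2:\|f-f'\|_2\le\zeta\eps_n\big\}.
\]
By \eqref{eq: pm} and \eqref{eq: ac}, $(\Pi\otimes\Pi)(\mathcal E)\le e^{(\delta K_0^2-K)\nu}\pi_n^2$. On
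$\mathcal E$, for $T\in\TT_n$, we have $\Lambda(h)\Lambda(h')\le\Lambda(h+h')e^{4c_2K_0^2\nu}$. Outside a
further event of probability $\frac12e^{-x\nu}$, both $Y_0$ and
$\int_{\mathcal E}\Lambda(h+h')\,d(\Pi\otimes\Pi)$ stay below $4e^{x\nu}$ times their initial values. Then
by \eqref{eq: den}, a pair of independent posterior draws lies in $\mathcal E$ with probability at most
\[
256\exp\big((3x+\delta K_0^2+4c_2K_0^2+4c_2-K)\nu\big).
\]
Choose $K$ so large that this is less than $1/36$ for all $\nu\ge1$.

Now let $\Pi(\DD^c\given X^{(T)})\le1/6$ and consider a ball as in \eqref{eq: cov}. Its intersection with
$\DD\cap B(K_0\eps_n)$ has posterior mass at least $1/6$. If $2\hat r\le\zeta\eps_n$, all pairs from this
intersection would lie in $\mathcal E$, which contradicts the last bound. Hence $2\hat r>\zeta\eps_n$, and
$\|f_0-\hat f\|_2\le\hat r+K_0\eps_n\le(1+2K_0/\zeta)\hat r$. \qed

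\subsection{Proof of Theorem \ref{thm: diff}}

Take $\HH=L^2[0,1]$ and extend its elements by zero. By Girsanov's formula,
\[
M_T(h)=\int_0^T\frac h\sigma(X_t)\,dW_t,\qquad Q_T(h)=\frac12\int_0^1\frac{h^2(x)}{\sigma^2(x)}\,\mu_T(x)\,dx,
\]
where $\mu_T$ is the occupation density of $X^{(T)}$. Each $\Lambda(h)$ is a positive continuous local
martingale, hence a supermartingale.

Let $F$ be the scale function, with $F(0)=0$. Then $F(X_T)$ is a Brownian motion evaluated at a time
$A_T$, and $A_T\to\infty$ by recurrence. If $l_t(y)$ is the local time of this Brownian motion, the
occupation formula gives
\[
\mu_T(x)=\frac{l_{A_T}(F(x))}{F'(x)\sigma^2(x)}.
\]
Let $t_k$ be the time at which $l_t(0)$ passes $k$. By the Ray--Knight theorem
\citep[Section XI.2]{RY}, $(l_{t_k}(y):y\ge0)$ is a squared Bessel process of dimension $0$ started at
$k$. In particular it is a martingale with variance $4ky$. By Doob's inequality, it leaves
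$[k/2,3k/2]$ for some $y\le F(1)$ with probability at most $16F(1)/k$. Apply the Borel--Cantelli lemma
along $k=2^i$ and use monotonicity in $t$. This shows that almost surely, for all large $t$, the maximum
of $l_t$ on $[0,F(1)]$ is at most $6$ times its minimum, and the minimum tends to infinity.

Since $n_T=\int_0^1\mu_T$, there are thus nonrandom $c_1,c_2$ such that almost surely, for all large $T$,
we have $T\in\TT_n$ for the dyadic number $n=2^i$ with $n\le n_T<2n$. Apply Theorem \ref{thm: gen}(i) for
$n=2^i$, $i\ge2$, with $nr_0^2=K(\rho(n)+\log\log n)$. For $K$ large the exceptional probabilities are
summable in $i$. Outside the exceptional events, integrating the tail bound shows that the posterior
second moment is at most $r_0^2+C/(c'n)$. This proves the first assertion. The second follows in the same
way from Theorem \ref{thm: gen}(ii), with $x$ so large that $\sum_ie^{-x\rho(2^i)}<\infty$. \qed

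\subsection{Proof of Theorem \ref{thm: dens}}

Let $\Psi=\sup_j\|\psi_j\|_\infty$. Since $\alpha,\beta>1/2$, the coefficients of $f_0$, and almost surely
those of $f$, are absolutely summable. For bounded $h$ with integral zero, the likelihood has the
required form with $M(h)=\sum_{i\le n}(h(X_i)-\EE_0h(X_1))$ and
\[
Q(h)=n\log\EE_0e^{h(X_1)-\EE_0h(X_1)}=n\int_0^1(1-y)\operatorname{Var}_{f_0+yh}h(X_1)\,dy.
\]
Let $\HH$ consist of those $h$ with $\|h\|_\infty\le1+\Psi+\Psi\sum|\theta_j|$. For $h\in2\HH$ the
densities in the last integral are uniformly bounded above and away from zero, so
$Q(h)\asymp n\|h\|_2^2$. Thus $n\in\TT_n$ for suitable $c_1,c_2$. By Theorem \ref{thm: gen} it remains to
show that $\Pi(\DD\cap B(\eps_n))\ge\pi_n/2$ for large $n$, and that $\Pi(\DD^c\given X^{(n)})\to0$ in
probability.

Let $m=\lceil n^\nu\rceil$ with $1/(1+2\beta)<\nu<1/2$, and put
\[
\mathcal U=\{f:\|f-P_mf\|_\infty\le1/n\},\qquad\mathcal V=\{f:\|P_m(f-f_0)\|_2\le m^{-1/2}\}.
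\]
Then $\mathcal U\cap\mathcal V\subset\DD$, and $B(\eps_n)\subset\mathcal V$ for large $n$. By
\eqref{eq: tail} with $Y=(s\Psi\sum j^{-1/2-\alpha}|Z_j|)^2$, we have
$\Pi(\mathcal U^c)\lesssim e^{-C'm}\log n$. Section \ref{sec: proof2} shows that $n\eps_n^2$ and
$-\log\pi_n$ are $o(m)$. This gives $\Pi(\DD\cap B(\eps_n))\ge\pi_n/2$. By \eqref{eq: den}, it also gives
$\int\Lambda(h)\,d\Pi\ge e^{-o(m)}$ with probability tending to one. Since
$\int_{\mathcal U^c}\Lambda(h)\,d\Pi$ has mean $\Pi(\mathcal U^c)$, the posterior mass of $\mathcal U^c$
tends to zero.

To treat $\mathcal U\setminus\mathcal V$, let $h_0=P_mf_0-f_0$ and consider the concave function
\[
\varphi(h)=\log\frac{\Lambda(h_0+h)}{\Lambda(h_0)}=M(h)-Q(h_0+h)+Q(h_0),\qquad h\in V_m.
\]
On the sphere $\|h\|_2=m^{-1/2}$ we have $h_0+h\in\HH$, so $Q(h_0+h)\ge c_1n/m$. Also
$Q(h_0)\le c_2n\Delta_m=o(n/m)$, and on this sphere
\[
M(h)\le\Big(\frac1m\sum_{j\le m}M(\psi_j)^2\Big)^{1/2}=O_P(\sqrt n)=o_P(n/m).
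\]
So with probability tending to one, $\varphi\le-c_1n/(2m)$ on the sphere. By concavity and
$\varphi(0)=0$, the same bound then holds outside it. For $f\in\mathcal U$ we have
$\Lambda(f-f_0)\le e^2\Lambda(P_mf-f_0)$. As $\Lambda(h_0)$ has mean one,
\[
\int_{\mathcal U\setminus\mathcal V}\Lambda(f-f_0)\,d\Pi(f)=O_P\big(e^{-c_1n/(2m)}\big).
\]
Since $m=o(n/m)$, the posterior mass of $\mathcal U\setminus\mathcal V$ tends to zero as well. \qed

\end{document}
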